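# THE EXACT PRIVACY–UTILITY CURVE OF BAYES-OPTIMAL PROTECTIVE LABEL ENHANCEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Protective label enhancement asks for a release that hides each training label and still lets a server train an accurate model. It has been argued that a Bayes-optimal model must expose its training labels at the Bayes accuracy. We show that this is false and determine the true limit. Suppose the feature distribution is public, there are $K$ classes, and the Bayes error is $R$. As the server's excess risk tends to zero, the largest error that can be forced on an optimal attacker is exactly $\min\{2R,\,1-1/K\}$ when $K$ is a power of two. For other $K$ the formula is exact for $R\le 1/2-1/K$ and correct to within $1/K$ elsewhere. A polynomial-time relabeling attains the limit. At one end of the curve, each training label is *statistically independent* of everything the server sees, while the test accuracy tends to $(K+1)/(2K)$. The converse holds for every release and every sample size, with no assumption on a hypothesis class. Its remainder is polynomial in $K$ and the excess risk, and a nearly polynomial dependence on $K$ is necessary.

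## 1 INTRODUCTION

In many learning problems the features are public and only the labels are sensitive. The usual protection is label differential privacy (label DP) (Chaudhuri & Hsu, 2011; Ghazi et al., 2021). It limits the influence of one label on the output, but does not limit how often that label can be guessed.

Protective Label Enhancement (PLE) (Anonymous, n.d.) aims at the guessing probability directly. A client replaces the labels by label distributions whose top entry is usually wrong, and a server trains on them. The authors report a privacy–utility curve of test accuracy against the accuracy of the top entry. Reading the top entry is only one attack, however. This paper studies the question behind their curve: *how well can training labels be hidden from every attack if the server is to lose no accuracy?*

The natural answer is that nothing can be hidden beyond the label noise. Wu et al. (2023) argue that a perfectly generalizing model is the Bayes classifier, so evaluating it on the training features recovers the labels with the Bayes error $R$.

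The Bayes classifier need not be unique, though. Where two labels tie, the client can break the tie against the label that actually occurred. This helps only if the attacker cannot detect the ties and undo the choice, and we construct a release for which it cannot. We then prove that no other technique does better. This is the harder direction, because the released model may behave arbitrarily on the training features and no uniform convergence is available.

Our contributions are as follows.

- We give a family of tasks and a polynomial-time relabeling with an exactly Bayes-optimal server, except with vanishing probability. Every attacker has error at least $2R-o(1)$, up to the level of random guessing, where each label is perfectly secret (Theorem 1).
- We prove that every release with excess risk $\varepsilon$ admits an attack with error at most $2R+4\sqrt K\,\varepsilon^{c}$, for an absolute constant $c>0$. Without near-ties, the limit is $R$ instead of $2R$ (Theorem 2). Together these results give the exact curve (Corollary 1).
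- We show that the limit is not uniform in $K$. Excess risk $K^{-\Omega(1/\log\log K)}$ already permits 99% test accuracy with 1% attack accuracy (Theorem 3).

## 2 RELATED WORK

**Label DP and label inference.** Practical label DP mechanisms include those of Ghazi et al. (2021) and Malek Esmaeili et al. (2021). Busa-Fekete et al. (2021) observed that a label DP model can be used to predict its own training labels. The closest work to ours is Wu et al. (2023), whose expected attack accuracy we use. They prove that label DP gives no nontrivial bound on this accuracy, and they bound how far an attacker can rise *above* the Bayes accuracy. We determine how far it can be pushed *below*. Theorem 1 contradicts only their informal argument, and Theorem 2(a) gives a condition under which its conclusion holds. Carlini et al. (2021) prove barriers for instance encodings that aim to hide the features.

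**Label enhancement and perfect sample privacy.** Label enhancement recovers label distributions from hard labels (Geng, 2016; Xu et al., 2019), and PLE uses it for concealment. The theory in the PLE paper concerns learnability and gives no privacy guarantee. Rassouli et al. (2019) introduced releases that are independent of each data sample but informative about a latent variable. Our perfect secrecy is their notion with public features added. Their utility is mutual information, whereas we require optimal prediction of new labels.

**Techniques.** We use three standard devices: antithetic coupling (Hammersley & Morton, 1956), independent copies from a posterior (see Zdeborová & Krzakala, 2016), and information bounds on selection bias (Russo & Zou, 2016; Xu & Raginsky, 2017). The constant 2 recalls the nearest-neighbor bound of Cover & Hart (1967). Their rule sees true labels and needs a growing sample. Our attacker is given no true labels, and our bound does not involve the sample size.

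## 3 METHOD

### 3.1 PRELIMINARY

Let $\mathcal X$ be a feature space with a public distribution $\mu$, and let $\mathcal Y$ be a set of $K\ge2$ labels. A *task* $\theta$ assigns a label distribution $p_\theta(\cdot\mid z)$ to each $z\in\mathcal X$. It is drawn from a prior $\pi$ with finite support $\Theta$, which may be arbitrarily large. The features $x=(x_1,\dots,x_n)$ are i.i.d. from $\mu$ and independent of $\theta$. Given $(\theta,x)$, the labels $y_i\sim p_\theta(\cdot\mid x_i)$ are independent.

The client sees $(x,y)$, but not $\theta$, and sends a randomized message $W$. The label distributions of PLE are one example. The server computes a classifier $g$ from the *view* $V=(x,W)$, where any server randomness is included in $W$. We call the whole specification a *scheme*.

Write $p^*_\theta(z)=\max_b p_\theta(b\mid z)$, and let $z\sim\mu$ be a fresh feature. The *Bayes error* and the *excess risk* are
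$$R=\mathbb E[1-p^*_\theta(z)],\qquad \varepsilon=\mathbb E\big[p^*_\theta(z)-p_\theta(g(z)\mid z)\big].$$
The test error is $R+\varepsilon$. Privacy is measured by the *attack error*
$$\Lambda=1-\frac1n\sum_{i=1}^n\mathbb E\max_{b}\Pr(y_i=b\mid V).$$
This is the error of the best attacker that knows the scheme and sees $V$, with unlimited computation. We always have $\Lambda\le1-1/K$. Equality holds exactly when each $y_i$ is uniform and independent of $V$, which we call *perfect per-label secrecy*.

Entropy $H$ and mutual information $I$ are measured in nats.

### 3.2 PROTECTIVE RELABELING FOR LABEL PRIVACY

Let $K=2^k$ and $\mathcal Y=\mathbb F_2^k$. Fix $R\in[0,1/2]$ and an integer $t\ge2$, and set
$$n=2t^2,\qquad m=n-t,\qquad \kappa=(1-1/t)(1-2^{1-t}).$$
Let $\mu$ be uniform on $\mathbb F_2^m\setminus\{0\}$.

A task is an independent pair $\theta=(M,c)$. The matrix $M\in\mathbb F_2^{k\times m}$ is uniform. The shift $c\in\mathbb F_2^k$ is zero with probability $1-2R$, and is otherwise a uniform nonzero vector. Labels are
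$$y_i=Mx_i+\xi_ic,\tag{1}$$
with independent fair bits $\xi_i$. The task is noiseless if $c=0$, and has a two-way tie at every feature if $c\neq0$. The Bayes error is therefore $R$.

The client detects $c$ from a few redundant examples, adds it to almost every label, and fits a linear map to the result. The fitted map is Bayes-optimal. It is also uniformly distributed whatever $c$ is, so it does not reveal the shift.

Two small adjustments make the protection equal for all examples. First, the redundant examples are chosen at random. Split $[n]$ into $t$ groups $J_1,\dots,J_t$ of size $2t$. Call $x$ *good* if its vectors span $\mathbb F_2^m$ and, for every $j$, those outside $J_j$ are linearly independent. For good $x$, fix index sets $B_j\supseteq[n]\setminus J_j$ of bases, depending only on $x$.

Second, each example gets its own shift probability. Let $b_i\ge1-1/t$ be the fraction of indices $j$ with $i\in B_j$, and define $\alpha_i$ by
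$$b_i(1-2^{1-t})\alpha_i+(1-b_i)/2=\kappa.\tag{2}$$
The left side is at most $1/(2t)\le\kappa$ at $\alpha_i=0$ and at least $\kappa$ at $\alpha_i=1$. Hence $\alpha_i\in[0,1]$.

**Algorithm 1** Protective relabeling

**Input:** Training set $\{(x_i,y_i)\}_{i=1}^n$.

**Procedure:**

1. If $x$ is not good, output all-zero labels and stop.
2. Set $B=B_j$ for a uniform $j\in[t]$. Solve $M_0x_i=y_i$ for $i\in B$.
3. Compute the $t$ residuals $y_i+M_0x_i$, $i\notin B$. Each lies in $\{0,c\}$.
4. If the residuals are all equal, set $M_1=M_0$.
5. Otherwise read off $c$, draw independent bits $\beta_i\sim\mathrm{Bernoulli}(\alpha_i)$ for $i\in B$, and solve $M_1x_i=y_i+\beta_ic$ for $i\in B$.

**Output:** Protective labels $W=(M_1x_1,\dots,M_1x_n)$.

### 3.3 TRAINING THE PREDICTIVE MODEL

The server fits a linear map to the protective labels by Gaussian elimination. For good $x$ it obtains $g(z)=M_1z$. Both parties run in time polynomial in $n$ and $\log K$.

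## 4 THEORETICAL ANALYSIS

We first state what the relabeling achieves. Note that $\kappa\to1$ as $t\to\infty$.

**Theorem 1** *Suppose $2\kappa R\le1-1/K$. The scheme of Section 3 satisfies*
$$\varepsilon\le(t+1)2^{-t},\qquad \Lambda\ge2\kappa R.$$
*In particular, it has perfect per-label secrecy when $2\kappa R=1-1/K$.*

The proof is in A.1.

To state the converse, fix $\gamma>0$ and define the near-optimal labels and their tie mass:
$$O_\theta(z)=\{b:p_\theta(b\mid z)>p^*_\theta(z)-\gamma\},\qquad m_\gamma=\mathbb E\big[p^*_\theta(z)\,\mathbb I(|O_\theta(z)|\ge2)\big].$$
When $|O_\theta(z)|\ge2$ we have $p^*_\theta(z)<1-p^*_\theta(z)+\gamma$. Hence $m_\gamma\le R+\gamma$.

**Theorem 2** *Every scheme satisfies the following bounds.*

*(a) For every $\gamma>2\varepsilon$,*
$$\Lambda\le R+m_\gamma+\sqrt{\frac{2\ln(2K)}{\ln(\gamma/(2\varepsilon))}},$$
*where the last term is zero if $\varepsilon=0$.*

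*(b)* $\ \Lambda\le2R+4\sqrt K\,\varepsilon^{1/884}$.

Part (a) says that near-ties are the only source of protection as $\varepsilon\to0$. Part (b) says that exceeding $2R$ has a polynomial cost. We have not optimized its exponent. Neither bound depends on $n$ or $|\Theta|$.

The proof uses two auxiliary constructions.

*Twin labels.* Divide a circle of length one into arcs of lengths $p_\theta(b\mid x_i)$, $b\in\mathcal Y$. The labels at a uniform point and at its antipode give a coupling of $p_\theta(\cdot\mid x_i)$ with itself. Draw $\tilde y_i$ from this coupling given $y_i$, using fresh randomness for each $i$. Then $(\theta,x,\tilde y)$ has the same law as $(\theta,x,y)$.

*A posterior copy.* Let $(\theta',y',\tilde y')$ be a conditionally independent copy of $(\theta,y,\tilde y)$ given $V$. Define the region where the two tasks conflict, the training indices in that region, and their expected fraction:
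$$F=\{z:O_\theta(z)\cap O_{\theta'}(z)=\emptyset\},\qquad A=\{i:x_i\in F\},\qquad f=\mathbb E|A|/n.$$

The region $F$ has small measure, because $g$ is nearly optimal for both tasks. It could still contain all the training features. The first lemma bounds how many it contains.

**Lemma 1** *Let $D\subseteq[n]$ be a random set containing $A$ and every $i$ with $\tilde y_i\ne\tilde y_i'$. If $f>0$, then $\varepsilon>0$ and*
$$f\ln\frac{\gamma f}{2\varepsilon}\le\frac{2H(D)+\mathbb E|D|\ln(2K)}{n}.$$

The second lemma will show that a scheme with $\Lambda>2R$ must have conflicts, and that its twin labels cannot disagree much more often than conflicts occur.

**Lemma 2** *Let $Y,Z$ be random labels, let $G$ be an event, and let $(Y',Z',G')$ be an independent copy. Put*
$$a=\max_b\Pr(Y=b),\qquad d=\Pr(G,\,Y=Z),\qquad \rho=\Pr(G^c),$$
$$u=\Pr(Z\ne Z'),\qquad \chi=\Pr\big(G,\,G',\,\{Y,Z\}\cap\{Y',Z'\}=\emptyset\big).$$
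*Then $u+18(d-a-\rho/3)\le440\chi$.*

The lemmas are proved in A.2 and A.3, and Theorem 2 in A.4.

One might expect the dependence on $K$ to be an artifact of the proof. The last theorem shows that it is not.

**Theorem 3** *For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, for all sufficiently large $K$, some scheme with $K$ labels has*
$$R\le\eta,\qquad\Lambda\ge1-\eta,\qquad\varepsilon\le K^{-c_\eta/\ln\ln K}.$$

The proof is in A.5. Taking $\eta=0.1$ shows that $\sqrt K$ in Theorem 2(b) cannot be replaced by $K^{o(1/\ln\ln K)}$, whatever fixed positive power of $\varepsilon$ is used.

## 5 THE PRIVACY–UTILITY CURVE

### 5.1 THE EXACT CURVE

Define the best protection available to a Bayes-optimal server by
$$\Psi_K(R)=\lim_{\varepsilon_0\downarrow0}\ \sup\{\Lambda:\ \text{Bayes error}\le R,\ \text{excess risk}\le\varepsilon_0\}.$$
The supremum is over all schemes with $K$ labels.

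**Corollary 1** *Let $K'=2^{\lfloor\log_2K\rfloor}$. Then*
$$\min\{2R,\,1-1/K'\}\le\Psi_K(R)\le\min\{2R,\,1-1/K\}.$$
*If $K$ is a power of two, the best test accuracy compatible with perfect per-label secrecy tends to $(K+1)/(2K)$ as the allowed excess risk tends to zero.*

*Proof.* The upper bound follows from Theorem 2(b). For the lower bound, apply Theorem 1 on $K'$ of the labels with Bayes error $\min\{R,(1-1/K')/2\}$, and let $t\to\infty$.

Perfect secrecy forces $2R\ge1-1/K-o(1)$ by Theorem 2(b). For large $t$, Theorem 1 achieves it with $2R=(1-1/K)/\kappa$. ∎

Table 1 evaluates the curve at the test accuracies reported for PLE.

Table 1: Reported PLE results and the Bayes-optimal curve.

| | Reported test accuracy | Reported response accuracy | Least attack accuracy for a Bayes-optimal server |
|---|---|---|---|
| CIFAR-10 | 88.88% | 21.14% | 77.76% |
| CIFAR-100 | 70.12% | 22.27% | 40.24% |

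The reported models are not Bayes-optimal, so the last column is not a bound on those experiments. It shows that the reported pairs cannot be attained against all attacks with vanishing excess risk.

### 5.2 SCOPE OF THE GUARANTEES

**The attack needs no prior.** Suppose the Bayes error is at most $R$ and the excess risk at most $\varepsilon$ on each task in $\Theta$. Then Theorem 2(b) holds for every prior on $\Theta$. The error vectors of randomized attackers form a convex subset of $\mathbb R^\Theta$. By the minimax theorem, one attacker meets the bound on every task, up to an arbitrarily small slack.

**The Bayes error need not be only an average.** Take $N$ independent tasks of the form (1) on disjoint, equally likely copies of the feature space. Draw $\lceil(1+\eta)Nn\rceil$ examples, run Algorithm 1 on the first $n$ in each copy, and ignore the other labels. As $t\to\infty$, every copy has enough examples with probability tending to one. For $2R\le1-1/K$ this gives $\varepsilon=o(1)$ and $\Lambda\ge2R/(1+\eta)-o(1)$. The Bayes error of the realized task concentrates at $R$ as $N$ grows.

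**Secrecy is per label.** The labels are not jointly secret, and Algorithm 1 is not differentially private. An attacker who learns the task from another source attains error $R$ without the release. Theorems 1 and 3 concern constructed tasks, while Theorem 2 covers every scheme.

## 6 CONCLUSION

With a Bayes-optimal server, protective label enhancement can raise the attacker's error to twice the Bayes error and no further. This is enough for perfect per-label secrecy at a test accuracy above one half. Three questions remain open: the last $1/K$ of the curve when $K$ is not a power of two, the best exponent in Theorem 2(b), and whether the $\ln\ln K$ in Theorem 3 can be removed.

## REFERENCES

Anonymous. Protective label enhancement for label privacy. Manuscript under double-blind review, n.d.

R. Busa-Fekete, U. Syed, S. Vassilvitskii, et al. On the pitfalls of label differential privacy. *NeurIPS Workshop LatinX in AI*, 2021.

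N. Carlini et al. Is private learning possible with instance encoding? *IEEE Symposium on Security and Privacy*, 2021.

K. Chaudhuri and D. Hsu. Sample complexity bounds for differentially private learning. *COLT*, 2011.

T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13, 1967.

X. Geng. Label distribution learning. *IEEE Transactions on Knowledge and Data Engineering*, 28, 2016.

B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, and C. Zhang. Deep learning with label differential privacy. *NeurIPS*, 2021.

J. Hammersley and K. Morton. A new Monte Carlo technique: antithetic variates. *Proceedings of the Cambridge Philosophical Society*, 52, 1956.

M. Malek Esmaeili, I. Mironov, K. Prasad, I. Shilov, and F. Tramèr. Antipodes of label differential privacy: PATE and ALIBI. *NeurIPS*, 2021.

B. Rassouli, F. Rosas, and D. Gündüz. Data disclosure under perfect sample privacy. arXiv:1904.01711, 2019.

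D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

R. Wu, J. P. Zhou, K. Weinberger, and C. Guo. Does label differential privacy prevent label inference attacks? *AISTATS*, 2023.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

N. Xu, Y.-P. Liu, and X. Geng. Label enhancement for label distribution learning. *IEEE Transactions on Knowledge and Data Engineering*, 2019.

L. Zdeborová and F. Krzakala. Statistical physics of inference: thresholds and algorithms. *Advances in Physics*, 65, 2016.

## A APPENDIX

### A.1 PROOF OF THEOREM 1

**Good features.** A feature lies in a given hyperplane with probability at most $1/2$. The features therefore fail to span with probability at most $2^{m-n}=2^{-t}$. Any given $m-t$ features are dependent with probability at most $\sum_{i<m-t}2^{i-m}\le2^{-t}$. Since $n-2t=m-t$, a union bound shows that $x$ is good except with probability $(t+1)2^{-t}$.

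**Utility.** Fix a good $x$ and the set $B$. Let $\lambda_0$ be the linear functional with $\lambda_0(x_i)=\xi_i$ on $B$. Then $M_0z=Mz+\lambda_0(z)c$. The residual at $i\notin B$ is $\omega_ic$, where
$$\omega_i=\xi_i+\lambda_0(x_i).$$
These $t$ bits are independent and fair given $(x,B,M,c,\xi_B)$.

In the case of step 4, put $\beta_i=0$ on $B$. In either case, let $\lambda_1$ be the linear functional with $\lambda_1(x_i)=\beta_i$ on $B$. Then
$$M_1z=Mz+(\lambda_0+\lambda_1)(z)\,c.\tag{3}$$
So $g(z)\in\{Mz,Mz+c\}$ for every $z$, and $g$ is Bayes-optimal. This proves the bound on $\varepsilon$.

**Privacy.** For $i\notin B$ define $\beta_i=\omega_i+\lambda_1(x_i)$. By (1) and (3),
$$y_i=M_1x_i+\beta_ic\qquad\text{for all }i\in[n].$$
The map $M_1-M$ and all the $\beta_i$ are functions of $x$, $c$, $\xi$ and the client's coins. The matrix $M$ is uniform and independent of these variables. Hence, given $x$, the matrix $M_1$ is independent of $(\beta_ic)_{i\le n}$.

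Now condition on $x$, $B$ and a value $c\ne0$.

- If $i\in B$, then $\Pr(\beta_i=1)=(1-2^{1-t})\alpha_i$.
- If $i\notin B$, then $\beta_i$ is fair. Indeed, complementing all the $\omega_j$ preserves their law and does not change whether they are all equal. With the client's coins fixed, it therefore preserves $\lambda_1$ and flips $\beta_i$.

Averaging over $B$ and using (2) gives $\Pr(\beta_i=1\mid x,c)=\kappa$.

Thus, given $V$, the label $y_i$ equals $M_1x_i$ with probability $1-2\kappa R$, and equals each other label with probability $2\kappa R/(K-1)$. Since $2\kappa R\le1-1/K$, the best guess has error $2\kappa R$.

If $x$ is not good, the release is constant. Then $y_i$ is uniform given $V$, because $x_i\ne0$ and $M$ is uniform. The error is $1-1/K\ge2\kappa R$. ∎

### A.2 PROOF OF LEMMA 1

**The conflict region is small.** For $z\in F$, the label $g(z)$ has regret at least $\gamma$ under $\theta$ or under $\theta'$. The pairs $(\theta,V)$ and $(\theta',V)$ have the same law, so
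$$\mathbb E\mu(F)\le2\varepsilon/\gamma.\tag{4}$$
There are finitely many possible sets $F$. Almost surely, then, $A$ is empty whenever $\mu(F)=0$. In particular, $f>0$ implies $\varepsilon>0$.

**A selection inequality.** Let $\zeta$ be a random element with law $P$, jointly distributed with $D$. Let $Q$ be another law, and let $\Phi_J\ge0$, $J\subseteq[n]$, be functions with $\mathbb E_Q\Phi_J\le1$. Then
$$\mathbb E\ln\Phi_D(\zeta)\le \mathrm{KL}(P\|Q)+H(D).\tag{5}$$
To see this, put $\nu(J)=\Pr(D=J)$ and $\Phi=\sum_J\nu(J)\Phi_J$. Jensen's inequality gives $\mathbb E_P\ln\Phi\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Q\Phi\le \mathrm{KL}(P\|Q)$. Also $\ln\Phi_D\le\ln\Phi-\ln\nu(D)$, and (5) follows.

For $J\subseteq[n]$, $\vartheta\in\Theta$ and $b\in\mathcal Y^n$, define
$$N_J(x,b)=\sum_{\vartheta}\pi(\vartheta)\prod_{i\notin J}p_\vartheta(b_i\mid x_i),\qquad r_J(\vartheta;x,b)=\frac{\prod_{i\notin J}p_\vartheta(b_i\mid x_i)}{N_J(x,b)}.$$
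Thus $r_J$ is the posterior-to-prior ratio after the examples in $J$ are dropped. All denominators below are almost surely positive. Put
$$I_0=I(\theta;x,y)=\mathbb E\ln r_\emptyset(\theta;x,y),$$
which is finite because $\Theta$ is finite.

**First application.** Take $\zeta=(\theta,x,\tilde y,\theta')$. Under $Q$, let $(\theta,x,\tilde y)$ keep its law and let $\theta'\sim\pi$ be independent of it. By data processing,
$$\mathrm{KL}(P\|Q)=I(\theta';\theta,x,\tilde y)\le I(\theta';V)=I(\theta;V)\le I_0.$$
Let $\psi(z)=\frac12+\frac{\mathbb I(z\in F)}{2\mu(F)}$, with $\psi=\frac12$ if $\mu(F)=0$. This function is determined by $(\theta,\theta')$ and satisfies $\int\psi\,d\mu\le1$. Set
$$\Phi_J=r_J(\theta';x,\tilde y)\prod_{i\in J}\psi(x_i).$$
Under $Q$, the features in $J$ are i.i.d. and independent of $\theta$, $\theta'$ and the examples outside $J$. Integrating them out gives a factor at most one. Averaging $r_J$ over $\theta'\sim\pi$ then gives one. So (5) yields
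$$\mathbb E\ln r_D(\theta';x,\tilde y)+\mathbb E\sum_{i\in D}\ln\psi(x_i)\le I_0+H(D).\tag{6}$$

**Second application.** Take $\zeta=(\theta',x,\tilde y')$, which has the law of $(\theta,x,y)$, and take $Q=P$. Set
$$\Phi_J=K^{-|J|}\,\frac{r_\emptyset(\theta';x,\tilde y')}{r_J(\theta';x,\tilde y')}\le K^{-|J|}\,\frac{N_J(x,\tilde y')}{N_\emptyset(x,\tilde y')}.$$
Given $x$, the vector $\tilde y'$ has mass function $N_\emptyset(x,\cdot)$. Moreover $\sum_{b}N_J(x,b)=K^{|J|}$. Hence $\mathbb E\Phi_J\le1$, and (5) yields
$$I_0-\mathbb E\ln r_D(\theta';x,\tilde y')\le\mathbb E|D|\ln K+H(D).\tag{7}$$

**Combining the bounds.** The vectors $\tilde y$ and $\tilde y'$ agree outside $D$, so the terms involving $r_D$ in (6) and (7) are equal. They are finite by (7) and the bound $r_D\le1/\min\pi$. Adding the two inequalities gives
$$\mathbb E\sum_{i\in D}\ln\psi(x_i)\le2H(D)+\mathbb E|D|\ln K.$$
We have $\psi\ge1/2$ everywhere, $\psi\ge1/(2\mu(F))$ on $F$, and $A\subseteq D$. Therefore
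$$\mathbb E\Big[|A|\ln\frac1{\mu(F)}\Big]\le2H(D)+\mathbb E|D|\ln(2K).$$
Finally, apply Jensen's inequality under the probability measure with density $|A|/(nf)$. With $|A|\le n$ and (4), this gives
$$\frac1n\mathbb E\Big[|A|\ln\frac1{\mu(F)}\Big]\ge f\ln\frac{nf}{\mathbb E[|A|\mu(F)]}\ge f\ln\frac{\gamma f}{2\varepsilon}.\qquad∎$$

### A.3 PROOF OF LEMMA 2

Let $v_b=\Pr(G,\,b\notin\{Y,Z\})$. Let $T$ minimize $v_b$, and put $v=v_T$ and $s=\Pr(Y=T\ne Z)$. Then
$$a\ge\Pr(G,\,Y=Z=T)+s\ge d-v+s,$$
$$u\le2\Pr(Z\ne T)\le2(s+v+\rho).$$
It follows that
$$u+18(d-a-\rho/3)\le20v.\tag{8}$$
We may assume that the left side is positive. Since $u\le1$, this gives
$$a+\rho/3<d+1/18.\tag{9}$$
It remains to show that $v\le22\chi$. We bound $\chi$ from below in two ways.

First,
$$\chi\ge\sum_b\Pr(G,\,Y=Z=b)\,v_b\ge dv.\tag{10}$$

Second, suppose $Z\ne Z'$ and the sets $\{Y,Z\}$ and $\{Y',Z'\}$ intersect. Then $Y=Y'$, $Y=Z'$ or $Y'=Z$, and each of these has probability at most $a$. Hence $u\le\chi+2\rho+3a$. Some label $b$ therefore satisfies
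$$\Pr(Z'=b)\ge1-u\ge1-\chi-2\rho-3a.$$
Condition on an outcome of $(Y,Z,G)$ for which $G$ holds and $b\notin\{Y,Z\}$. Such outcomes have total probability $v_b\ge v$. With conditional probability at least $\Pr(Z'=b)-\rho-2a$, the event $G'$ holds, $Z'=b$ and $Y'\notin\{Y,Z\}$. The two sets are then disjoint, so
$$\chi\ge v(1-\chi-3\rho-5a).$$

By (9), $3\rho+5a<9d+1/2$. Using $v\le1$ and (10), we obtain $\chi\ge v/2-\chi-9\chi$. Thus $v\le22\chi$, and (8) completes the proof. ∎

### A.4 PROOF OF THEOREM 2

Below, to *average* means to take the expectation over $V$ and the mean over $i\in[n]$. The quantity $a=\max_b\Pr(y_i=b\mid V)$ has average $1-\Lambda$.

**Part (a).** Put
$$d_b=\Pr\big(O_\theta(x_i)=\{b\},\,y_i=b\mid V\big),\qquad d=\sum_bd_b.$$
Then $d_b\le a$, and $d$ has average $1-R-m_\gamma$. By conditional independence of the two copies,
$$\Pr(x_i\in F\mid V)\ge\sum_{b\ne b'}d_bd_{b'}\ge (d-a)_+^2.$$
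Averaging and applying the Cauchy–Schwarz inequality gives $\Lambda-R-m_\gamma\le\sqrt f$.

If $f=0$ we are done. Otherwise let $\ell=\ln(\gamma/(2\varepsilon))>0$. Lemma 1 with $D=[n]$ gives $f(\ell+\ln f)\le\ln(2K)$. If $f\ge e^{-\ell/2}$, this implies $f\le2\ln(2K)/\ell$. If $f<e^{-\ell/2}$, the same bound holds because $e^{-\ell/2}\le2/\ell$.

**Part (b).** Let $\Delta=\Lambda-2R$, assume $\Delta>0$, and take $\gamma=\Delta/4$. Let $G_i$ be the event $O_\theta(x_i)\subseteq\{y_i,\tilde y_i\}$.

Fix $(\theta,x_i)$ and abbreviate $p=p_\theta(\cdot\mid x_i)$, $p^*=p^*_\theta(x_i)$ and $O=O_\theta(x_i)$. We claim that, conditionally on $(\theta,x_i)$,
$$\Pr(G_i,\,y_i=\tilde y_i)-\tfrac13\Pr(G_i^c)\ge2p^*-1-2\gamma.\tag{11}$$
The circle coupling satisfies
$$\Pr(y_i=\tilde y_i)=(2p^*-1)_+,\qquad \Pr(b\notin\{y_i,\tilde y_i\})=(1-2p(b))_+.$$
If $p^*\ge1/2$ and $|O|=1$, then $G_i$ holds almost surely and (11) follows.

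Otherwise $\sigma=1-2p^*+2\gamma$ is positive, and each $b\in O$ is missed with probability at most $\sigma$. If $|O|\le2$, then $\Pr(G_i^c)\le2\sigma$. If $|O|\ge3$, then $p^*-\gamma<1/3$, so $\Pr(G_i^c)\le1<3\sigma$. In both cases the left side of (11) is at least $-\sigma$, which proves the claim.

Now apply Lemma 2 to $(y_i,\tilde y_i,G_i)$ conditionally on $V$. The event defining $\chi$ implies $x_i\in F$, so $\chi$ has average at most $f$. By (11), $d-\rho/3$ has average at least $1-2R-2\gamma$. Write $\bar u=\frac1n\sum_i\Pr(\tilde y_i\ne\tilde y'_i)$. Since $18(\Delta-2\gamma)=9\Delta$, we obtain
$$\bar u+9\Delta\le440f.\tag{12}$$
In particular, $f\ge\Delta/49$.

Take $D=A\cup\{i:\tilde y_i\ne\tilde y_i'\}$ and put $\delta=\mathbb E|D|/n\le\bar u+f$. By (12), both $\delta$ and $\Delta$ are at most $\delta_*=\min\{1,441f\}$. Subadditivity and concavity of entropy give $H(D)\le n\delta\ln(e/\delta)$. The function $s\mapsto s\ln(2e^2K/s^2)$ increases on $(0,1]$. Lemma 1 therefore yields
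$$f\ln\frac{\Delta^2}{392\,\varepsilon}\le\delta\ln\frac{2e^2K}{\delta^2}\le\delta_*\ln\frac{2e^2K}{\delta_*^2}\le441f\ln\frac{15K}{\Delta^2}.$$
Dividing by $f$ and exponentiating,
$$\Delta^{884}\le392\,(15K)^{441}\varepsilon\le(16K)^{442}\varepsilon.$$
Thus $\Delta\le4\sqrt K\,\varepsilon^{1/884}$. ∎

### A.5 PROOF OF THEOREM 3

Asymptotics are for fixed $\eta$ and $K\to\infty$. Set
$$L=\lceil\log_2K\rceil-1,\qquad n=L,\qquad k=\lceil\log_2(4/\eta)\rceil,\qquad\tau=\frac{\eta}{8k},$$
$$r=\Big\lfloor\frac{\eta L}{32}\Big\rfloor,\qquad d=\Big\lfloor\frac{rL}{3k\log_2L}\Big\rfloor.$$
Then $d=\Theta(L^2/\log L)$ and $d\le L^2$. For large $K$, each of the sets $\mathbb F_{2^L}\cup\{\bot\}$ and $\{0,1\}^k$ can be identified with a subset of the labels.

**Tasks.** Draw independent vectors $w_1,\dots,w_k\sim N(0,I_d)$. Obtain $v_j$ by rounding each coordinate of $w_j$ to the nearest multiple of $1/L$ in $[-L,L]$. The task is $\theta=(v_1,\dots,v_k)$. It takes at most $L^{3kd}\le2^{rL}$ values, so we can encode it injectively as a polynomial $P_\theta$ over $\mathbb F_{2^L}$ of degree less than $r$.

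There are two kinds of features.

- With probability $\eta/4$, the feature is a uniform $q\in\mathbb F_{2^L}$. A fair coin decides whether its label is $P_\theta(q)$ or $\bot$.
- Otherwise the feature is $z\sim N(0,I_d)$ and its label has $k$ bits. Bit $j$ is $\mathbb I(\langle v_j,z\rangle>0)$ if $|\langle v_j,z\rangle|>\tau\sqrt d$, and is an independent fair bit otherwise.

The variable $\langle v_j,z\rangle/\sqrt d$ converges in law to $N(0,1)$. Some bit is therefore random with probability at most $k\tau\sqrt{2/\pi}+o(1)\le\eta/8$. Hence $R\le\eta/8+\eta/8\le\eta$.

**Client and server.** The client succeeds if it sees $r$ distinct field elements with labels other than $\bot$. Success is determined by the features and the fair coins, so it is independent of $(w_j)_j$ given $x$. By a Chernoff bound and a union bound on collisions, failure has probability at most $e^{-\eta L/32}+L^22^{-L}$. On failure the client sends a constant.

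On success the client recovers $\theta$ by interpolation and samples $(w_j)_j$ from its conditional law given $\theta$. The training set depends on the original vectors only through $\theta$, so in the analysis we may identify the sampled vectors with the original ones.

Let $\Pi$ be the orthogonal projection onto the span of the Gaussian training features. The client releases $w_j^\perp=w_j-\Pi w_j$ for all $j$. The server predicts $\bot$ on field elements, and $(\mathbb I(\langle w_j^\perp,z\rangle>0))_{j\le k}$ on Gaussian features.

**Utility.** Except with probability $2kd\,e^{-L^2/2}$, no coordinate of any $w_j$ exceeds $L$ in absolute value. In that case $\|v_j-w_j\|\le\sqrt d/L\le1$. Since $\Pi$ has rank at most $L$, Gaussian concentration gives $\|\Pi w_j\|\le2\sqrt L$ for all $j$, except with probability $ke^{-L/2}$. On these events, $\|v_j-w_j^\perp\|\le3\sqrt L$.

The prediction $\bot$ is optimal on field elements. The prediction at a Gaussian feature $z$ is optimal unless $|\langle v_j-w_j^\perp,z\rangle|>\tau\sqrt d$ for some $j$. Therefore
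$$\varepsilon\le2k\exp\Big(-\frac{\tau^2d}{18L}\Big)+e^{-\Omega(L)}\le K^{-c_\eta/\ln\ln K}$$
for a suitable $c_\eta>0$.

**Privacy.** For a Gaussian training feature $x_i$, put $y_i^*=(\mathbb I(\langle w_j,x_i\rangle>0))_{j\le k}$. Given $x$, the vectors $\Pi w_j$ are independent centered Gaussians, independent of the release. Also $\langle w_j,x_i\rangle=\langle\Pi w_j,x_i\rangle$. Hence $y_i^*$ is uniform on $\{0,1\}^k$ given $V$.

We have $y_i=y_i^*$ unless some bit of $y_i$ is random or $|\langle v_j-w_j,x_i\rangle|>\tau\sqrt d$ for some $j$. These events have total probability at most $\eta/8+o(1)$. Even if every label of a field element is guessed correctly,
$$1-\Lambda\le\eta/4+2^{-k}+\eta/8+o(1)\le\eta.\qquad∎$$
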